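# Action widening can drive POMCPOW back to QMDP: counterexamples and a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

POMCPOW weights the particles in its search tree so that it does not converge to the QMDP solution, which ignores the value of information. We show that action widening can undo this repair. There is a two-step POMDP with a Gaussian sensor on which, for all widening exponents in $(0,1)$ and all positive values of the other hyperparameters, POMCPOW converges almost surely to the QMDP value and eventually returns only suboptimal actions. We then determine how much action widening is safe. Consider horizon-$H$ problems with bounded rewards and continuous observations, in which actions are sampled independently, near-optimal actions have probability bounded below, and the sensor resolution of a sampled action has a finite moment of order $\kappa$. The mean return of unmodified POMCPOW converges to the optimal value on every such problem if the action and observation widening exponents satisfy

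$$\alpha_a<\kappa\,\frac{\alpha_o(1-\alpha_o)}{1-(1-\alpha_o)^{H-1}}.$$

If the inequality is reversed, convergence to the optimal value fails on some such problem.

## 1 Introduction

A planner for a partially observable Markov decision process (POMDP) must decide when information is worth paying for. A search tree can make this decision correctly only if its beliefs retain the uncertainty that the agent will actually face.

Sunberg and Kochenderfer (2018) showed that unweighted particle beliefs fail this requirement when observations are continuous. Each belief holds one state, and a version of the search provably converges to the QMDP value. Their remedy, POMCPOW, keeps adding likelihood-weighted particles to each belief. They left its theory open. The natural improvement of their theorem would say that weighting replaces the QMDP limit with the optimal value.

This paper shows that the improvement is false in general and finds the boundary of its validity. The difficulty is that POMCPOW also keeps adding actions. After an action with a very precise sensor, one particle dominates each belief for a long time. The planner then learns everything about that particle, including coordinates that the sensor never measured. If new actions bring more precise sensors quickly enough, the search always has such an action to exploit.

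There are three results. Theorem 1 gives a single problem on which tuning cannot prevent convergence to QMDP, provided both widening exponents lie in $(0,1)$. Theorem 2 proves convergence of the mean return to the optimal value below an explicit threshold, under a moment condition and a regularity condition. Theorem 3 shows that, under those conditions, the threshold cannot be raised at any horizon.

Section 2 discusses related results, and Section 3 fixes the model and the algorithm. Section 4 states and explains the theorems. The appendices contain the proofs.

## 2 Prior Work

Double progressive widening is due to Couëtoux et al. (2011). Auger, Couëtoux, and Teytaud (2013) proved that a variant with polynomial exploration is consistent for fully observable problems. The QMDP theorem of Sunberg and Kochenderfer is a reduction to that result.

Guarantees for weighted particles have been obtained for related algorithms. Lim, Tomlin, and Sunberg (2020) analyze a sparse sampling method, and observe in an experiment that it gives QMDP values when run with one particle. They later extend the method to continuous actions (2021). Lim et al. (2023) bound the error of particle belief MDPs, assuming finitely many actions and uniformly bounded importance ratios. Benchetrit et al. (2025) prove that visit counts grow in a variant of POMCPOW, and leave convergence open.

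The closest result is by Kong and Indelman (2026). They prove finite-time bounds for finite action sets after changing the observation routing, particle sampling, and exploration bonus of POMCPOW. They note that the original algorithm still lacks guarantees. Our results are asymptotic, but they concern the original algorithm, with continuous actions and unbounded likelihood ratios.

On the negative side, collapse of importance weights is well understood (Bengtsson, Bickel, and Li 2008), and Du et al. (2021) give a particle lower bound in a planning setting. Somani et al. (2013) identify overfitting to sampled scenarios, and Coquelin and Munos (2007) show that UCT can be extremely slow. These effects concern insufficient budgets. The failure in Theorem 1 persists on one fixed problem as the budget tends to infinity.

## 3 Background

### 3.1 POMDPs

A problem has stages $0,\dots,H-1$, where $H\ge2$. It has an initial belief $b_0$, a transition kernel $T$, and undiscounted rewards $R(s,a)\in[0,1]$. Observations have a density $Z(o\mid a,s')$ with respect to an atomless measure. New actions are drawn independently from an atomless distribution $\nu$. All of these may depend on the stage. The value functions and suprema used below are assumed measurable.

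We write $V^*(b)$ and $Q^*(b,a)$ for optimal values and $b(f)$ for $\int f\,db$. A belief is *reachable* if Bayes' rule produces it from $b_0$. The *QMDP value* of a first action is its value when the state is revealed immediately after that action (Littman, Cassandra, and Kaelbling 1995). The QMDP value of the problem is the supremum over first actions.

### 3.2 POMCPOW

Throughout, the hyperparameters satisfy $c,k_a,k_o>0$ and $\alpha_a,\alpha_o\in(0,1)$, and

$$\rho=1-\alpha_o.$$

We call history nodes *nodes* and action nodes *arms*. Each simulation visits the root with a fresh state from $b_0$. Let $N(h)$ and $N(ha)$ count completed visits, and let $Q(ha)$ be the mean return of an arm. A visit to node $h$ with *input* state $s$ has three steps.

1. If $h$ has at most $k_aN(h)^{\alpha_a}$ arms, add one drawn from $\nu$. Select an arm maximizing the *index* $Q(ha)+c\sqrt{\log N(h)/N(ha)}$. An untried arm has infinite index, and ties go to the oldest arm.
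2. Draw $s'\sim T(\cdot\mid s,a)$. If the arm has at most $k_oN(ha)^{\alpha_o}$ children, create a child with label $o\sim Z(\cdot\mid a,s')$. Store $s'$ there with weight $Z(o\mid a,s')$, and call it the child's *founder*. Return $R(s,a)$ plus the return of a rollout.
3. Otherwise, choose an existing child $o$ uniformly and store $s'$ there with weight $Z(o\mid a,s')$. Draw one of its particles in proportion to weight, and visit the child with that input. Return $R(s,a)$ plus the child's return.

At the last stage the return is just $R(s,a)$. A rollout simulates an arbitrary fixed policy to the horizon. After $n$ simulations, the algorithm returns a root action maximizing $Q$.

This is Algorithm 2 of Sunberg and Kochenderfer. Their choice of child is uniform here because generated observations are almost surely distinct.

Let $\bar V_n$ be the mean return of the first $n$ simulations. We call POMCPOW *consistent* on a problem if $\bar V_n\to V^*(b_0)$ almost surely.

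## 4 Limits of Observation Weighting

### 4.1 Convergence to QMDP

The **Zoom problem** adds an irrelevant sensor to a guessing task like the tiger problem of Kaelbling, Littman, and Cassandra (1998).

The state $(x,y)$ is uniform on $[0,1]^D\times[0,1]$ and never changes. The first action is a pair in $\{\text{ask},\text{skip}\}\times(0,1]$, whose second component $u$ is a sensor setting. Skipping pays $1/4$ and asking pays $0$.

The observation has two components. The first is $x+\sigma(u)\xi$, where $\xi$ is standard Gaussian in $\mathbb R^D$. The second is the bit $\mathbf 1\{y>1/2\}$ if the agent asks, and $0$ otherwise. The second action $a\in[0,1]$ pays $1$ if $\mathbf 1\{a>1/2\}=\mathbf 1\{y>1/2\}$, and $0$ otherwise. Both actions are sampled uniformly.

For every $u$, asking has optimal value $1$ and skipping has optimal value $3/4$. Their QMDP values are $1$ and $5/4$.

**Theorem 1 (POMCPOW convergence to QMDP).** *In the Zoom problem, suppose that either*

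*(a) $D=1$ and $\sigma(u)=e^{-1/u}$, or*

*(b) $\sigma(u)=u$ and $D\alpha_a+\alpha_o>1$.*

*Then, almost surely, both $\bar V_n$ and the largest root $Q$-value converge to the QMDP value $5/4$. The fraction of simulations that ask tends to zero, and the returned action is a skip for all sufficiently large $n$.*

The proof is in Appendix A, and the idea is as follows. A child of an arm visited $n$ times holds about $n^\rho$ particles. Its founder dominates until about $\sigma^{-D}$ particles have arrived. In case (b), the smallest sampled $u$ is about $n^{-\alpha_a}$. When $D\alpha_a>\rho$, some arm therefore appears to reveal $y$ for free throughout the search.

Case (a) is one problem that defeats all hyperparameter settings and rollout policies. Good actions are not scarce, since at every belief a sampled action is optimal with probability at least $1/2$.

### 4.2 Sensor Resolution Requirement

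A positive result must limit how often very precise sensors are sampled.

**Definition 1 (Resolution).** Let $\bar Z_a(o)=\sup_{s'}Z(o\mid a,s')$. The *resolution* of action $a$ is
$$L(a)=\int\bar Z_a(o)\,do .$$
At the last stage, where observations are unused, we set $L(a)=1$.

A sensor that identifies one of $M$ cells has resolution $M$. This quantity is the Shtarkov (1987) integral, and its logarithm is the maximal leakage of Issa, Wagner, and Kamath (2020).

**Definition 2 (Problem class).** For $\kappa>0$, the class $\mathcal P(H,\kappa)$ consists of the horizon-$H$ problems that meet two conditions.

- *Moment condition:* $\mathbb E_{a\sim\nu}L(a)^\kappa<\infty$ at every stage.
- *Regularity condition:* for each $\epsilon>0$ there is $p_\epsilon>0$ such that $\nu\{a:Q^*(b,a)\ge V^*(b)-\epsilon\}\ge p_\epsilon$ at every reachable belief.

The second condition is the regularity hypothesis of Auger et al. without the requirement that $p_\epsilon$ be polynomial in $\epsilon$. Define

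$$S_H=\sum_{j=0}^{H-2}\rho^j,\qquad \alpha^*=\frac{\kappa\rho}{S_H}=\kappa\,\frac{\alpha_o(1-\alpha_o)}{1-(1-\alpha_o)^{H-1}}.$$

**Theorem 2 (Consistency below the threshold).** *If $\alpha_a<\alpha^*$, then POMCPOW is consistent on every problem in $\mathcal P(H,\kappa)$. Moreover, if $m_a$ is the number of the first $n$ simulations that use root action $a$, then almost surely*
$$\sum_a\frac{m_a}{n}\,Q^*(b_0,a)\longrightarrow V^*(b_0).$$

Thus a root action drawn in proportion to visit counts is asymptotically optimal. The proof is in Appendix B.

For Zoom with $\sigma(u)=u$, we have $L\le2\bigl(1+1/(u\sqrt{2\pi})\bigr)^D$. The problem therefore lies in $\mathcal P(2,\kappa)$ for every $\kappa<1/D$. Theorems 1 and 2 together give, almost surely,

$$\bar V_n\longrightarrow\begin{cases}1\quad\text{(optimal)}&\text{if }D\alpha_a+\alpha_o<1,\\ 5/4\quad\text{(QMDP)}&\text{if }D\alpha_a+\alpha_o>1.\end{cases}$$

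### 4.3 Sharpness at Every Horizon

**Theorem 3 (Failure above the threshold).** *Fix $H\ge2$, $\kappa>0$, and hyperparameters with $\alpha_a>\alpha^*$. There are a problem in $\mathcal P(H,\kappa)$, with optimal value $1$ and QMDP value $2$, and deterministic budgets $n_i\to\infty$ such that $\bar V_{n_i}\to2$ almost surely.*

Appendix C gives the construction. The threshold comes from a counting argument. A stage-$j$ node receives up to about $n^{\rho^j}$ visits, and among its actions it can find a resolution of nearly $n^{\alpha_a\rho^j/\kappa}$. Along a path, these sensors can distinguish nearly $n^{\alpha_aS_H/\kappa}$ cells. If the hidden state is static, every particle on the path is a copy of one of about $n^\rho$ particles stored at stage 1. When $\alpha_a>\alpha^*$, the cells outnumber the particles.

### 4.4 Hyperparameters

As $H$ grows, $\alpha^*$ decreases strictly to $\kappa\alpha_o(1-\alpha_o)$. Theorems 2 and 3 therefore give an exact criterion.

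**Corollary 1.** *POMCPOW is consistent on all of $\bigcup_{H\ge2}\mathcal P(H,\kappa)$ if and only if $\alpha_a\le\kappa\,\alpha_o(1-\alpha_o)$.*

For two-step problems, slower observation widening always permits faster action widening. For a guarantee at all horizons, the best choice is $\alpha_o=1/2$, which permits $\alpha_a\le\kappa/4$.

For illustration, Sunberg and Kochenderfer used $\alpha_a=1/30$ and $\alpha_o=1/100$ in Van Der Pol Tag. These exponents give consistency throughout $\mathcal P(H,1)$ exactly when $H\le36$. They fail on Zoom with $\sigma(u)=u$ exactly when $D\ge30$. Neither fact implies a failure on that benchmark.

## 5 Conclusion

Likelihood weighting does not by itself keep POMCPOW away from the QMDP solution. With sampled actions, particles must accumulate faster than the search finds sensors able to separate them. Under the moment and regularity conditions, we have located this boundary at every horizon.

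Several questions remain. We do not treat $\alpha_a=\alpha^*$ at a fixed horizon, convergence rates, or adaptive action samplers. Theorem 2 controls mean returns and visit frequencies, and makes no claim about the action with the largest $Q$-value. Theorem 3 shows an incorrect value along a subsequence, while an incorrect returned action is proved only in Theorem 1.

## Appendix A: Proof of Theorem 1

We begin with facts used in all three proofs. A probability is *negligible in $m$* if it is $O(m^{-q})$ for every $q$. For any arm, $Q_m$ is the mean of its first $m$ returns. For any node, $\bar V_N$ is the mean of its first $N$ returns.

The number of arms after $N$ visits to a node is deterministic, and we denote it by $K_a(N)=\Theta(N^{\alpha_a})$. Up to visit $N$, successive arms are created $O(N^{1-\alpha_a})$ visits apart. Likewise, an arm visited $m$ times has $K_o(m)=\Theta(m^{\alpha_o})$ children, created at deterministic visits.

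A *position* in the tree is a sequence of arm and child numbers. Only $O(m^{2H})$ positions can be reached in $m$ visits. At each position, the sampled actions and the uniform choices of child, which we call the *routing*, can be drawn in advance. Neither arm selection nor routing looks at the current input.

**Lemma 1.** *If the selected arm has index at least $v\ge0$ on all but $E$ of a node's first $N$ visits, then*
$$N\bar V_N\ge v\,\bigl(N-E-K_a(N)\bigr)-c\sqrt{K_a(N)\,N\log N}.$$

*Proof.* For each arm, let $m_a$ count its visits before the last one at which it was selected with index at least $v$. Set $m_a=0$ if there is no such visit. Then $N-E-K_a(N)\le\sum_am_a\le N$. The arm's first $m_a$ returns sum to at least $vm_a-c\sqrt{m_a\log N}$, and its other returns are nonnegative. Sum over arms and apply Cauchy–Schwarz. ∎

**Lemma 2.** *After $m$ visits to an arm, let $N_i$ count the visits to its $i$th child, excluding its creation, and let $\bar N_i=\mathbb EN_i$. Then $\bar N_i=O(m^\rho)$ and $\sum_i\bar N_i=m-K_o(m)$. Outside a negligible event, $|N_i-\bar N_i|\le m^{2\rho/3}$ for all $i$. In that case $N_i=O(m^\rho)$ and $\sum_i|N_i-\bar N_i|=o(m)$.*

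*Proof.* Each $N_i$ is a sum of independent Bernoulli variables, with mean at most $\sum_{t\le m}1/K_o(t)=O(m^\rho)$. Apply Bernstein's inequality and a union bound. ∎

*Proof of Theorem 1.* In both cases there is $\eta>0$ such that, for all large $t$,
$$\Pr\bigl(\sigma(u)^D\le t^{-\rho-\eta}\bigr)\ge t^{\eta-\alpha_a}.\tag{1}$$
Indeed, this probability has order $1/\log t$ in case (a), and equals $t^{-(\rho+\eta)/D}$ in case (b).

Root inputs are independent draws from $b_0$. We may therefore give each root arm its own inputs and randomness. The pairs consisting of an arm's action and its infinite return sequence are then independent and identically distributed. Fix $\epsilon\in(0,1)$.

**A precise arm looks fully informed.** Consider $m$ visits to a skip arm with $\sigma^D\le m^{-\rho-\eta}$. Condition on a routing with all $N_i=O(m^\rho)$. The children are then independent. Write $o$ for the Gaussian component of a child's label. Call the child *locked* if:

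1. its founder has $|x-o|^2\le2\sigma^2\log m$;
2. all its other particles have $|x-o|^2\ge8\sigma^2\log m$;
3. all its inputs equal its founder;
4. one of the first $\lceil\log m\rceil$ actions in its list guesses the founder's bit.

Conditions 1 and 4 fail with probability $o(1)$. The other particles are uniform and independent of $o$, so condition 2 fails with probability $O\bigl(m^\rho\sigma^D(\log m)^{D/2}\bigr)=o(1)$. Under conditions 1 and 2, each other particle has at most $m^{-3}$ times the founder's weight. Condition 3 then fails with probability at most $1/m$. All these bounds are uniform in $\sigma$.

By Hoeffding's inequality, the fraction of children that are not locked is below any fixed positive constant, outside a negligible event.

After $O\bigl((\log m)^{1/\alpha_a}\bigr)$ visits, a locked child has an arm whose returns are all $1$. By Lemma 1, the child's total return is at least $N_i-o(m^\rho)$. Summing over children and adding the reward for skipping shows that
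$$\Pr(Q_m<5/4-\epsilon)\tag{2}$$
is negligible, uniformly over skip arms with $\sigma^D\le m^{-\rho-\eta}$.

**Such an arm is always available.** Choose $m_0$ so that the bounds on (2) sum to at most $1/2$ over $m\ge m_0$. Call a root arm *$t$-good* if $Q_m\ge5/4-\epsilon$ for all $m_0\le m\le t$.

By (1) and (2), for large $t$ each arm is independently $t$-good with probability at least $t^{\eta-\alpha_a}/4$. The probability that none of the first $K_a(t)$ arms is $t$-good is $\exp(-\Omega(t^\eta))$. By Borel–Cantelli, almost surely a $t$-good arm is present at every sufficiently late visit $t$.

If that arm has at least $m_0$ visits, its index is at least $5/4-\epsilon$. Otherwise its exploration bonus alone exceeds $5/4$ for large $t$. Lemma 1 gives $\liminf\bar V_n\ge5/4-\epsilon$.

Since $\epsilon$ is arbitrary and $\bar V_n\le\max_aQ(b_0a)\le5/4$, both limits follow. Every return of an ask arm is at most $1$, which gives the remaining assertions. ∎

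**Remark 1.** The same proof applies to the polynomial bonus $\sqrt{N(h)^e/N(ha)}$ with $0<e<1-\alpha_a$. The last term in Lemma 1 becomes $\sqrt{K_a(N)N^{1+e}}=o(N)$.

## Appendix B: Proof of Theorem 2

Below the root, the input distribution changes over time and can depend on earlier returns. We therefore prove a statement about subtrees with general inputs.

### B.1 Definitions

Put $\beta=\alpha_a/\kappa$, so that $\beta S_H<\rho$. Define
$$\theta_{H-1}=\eta,\qquad\theta_j=\beta+\rho\theta_{j+1}+\eta,\tag{3}$$
with $\eta>0$ small enough that every $\theta_j<\rho$.

For a node whose sampled actions are $a_1,a_2,\dots$, let
$$\Gamma_N=\min\Bigl\{1,\ \frac1N\sum_{i\le K_a(N)}L(a_i)^{1/\beta}\Bigr\}.$$
The Marcinkiewicz–Zygmund law states that if $X_i\ge0$ are independent and identically distributed, with $\mathbb EX_1^q<\infty$ for some $q\in(0,1)$, then $\sum_{i\le K}X_i=o(K^{1/q})$ almost surely. Taking $q=\alpha_a$ gives $\Gamma_N\to0$ almost surely, and hence $\mathbb E\Gamma_N\to0$.

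Attach to each node its exact Bayesian belief. For an arm with belief $b$ and action $a$, define
$$g_o(s')=\frac{Z(o\mid a,s')}{\bar Z_a(o)},\qquad(P_of)(s)=\int g_o(s')f(s')\,T(ds'\mid s,a),\qquad w(o)=b(P_o1).$$
The exact belief of child $o$ is given by $b_o(f)=b(P_of)/w(o)$. If $w(o)=0$, assign it a fixed reachable belief of that stage.

Fix $\epsilon\in(0,1)$. The arm has three *basic tests*:
$$R_a(s)=R(s,a),\qquad U(s)=\frac1H\,\mathbb E[V^*(b_o)\mid s,a],\qquad I(s)=\Pr\bigl(w(o)<\epsilon/L(a)\mid s,a\bigr).$$
At the last stage only $R_a$ is used. Under $b$, the observation has density $w\bar Z_a$. Therefore
$$b(I)\le\epsilon,\qquad Q^*(b,a)=b(R_a)+H\,b(U).\tag{4}$$

**Definition 3 (Tests).** The tests of a node are the constant $1$ and the tests of its existing arms. The tests of an arm are its basic tests and the functions $P_of$, where $o$ is an existing child and $f$ is a test of that child.

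All tests take values in $[0,1]$, and the set of tests only grows with time.

A node or arm is *driven* if its $t$th input is drawn, using fresh randomness, from a distribution $\mu_t$. This distribution may depend arbitrarily on the past, including events outside the subtree. It may not depend on random draws that the subtree has not yet used. Conditionally on the history at its creation, every subtree of a driven tree is driven. If its inputs stop, we continue them artificially so that every visit number is defined.

**Definition 4 (Accuracy).** For a driven node or arm at stage $j$ with exact belief $b$, let $\mathcal A(\delta,m)$ be the event that
$$|\mu_t(f)-b(f)|\le\delta\,b(f)+m^{-\theta_j}$$
for all $\delta m<t\le m$ and all tests $f$ present after visit $m$.

This event is determined by the history through visit $m$.

**Proposition 1.** *Assume the hypotheses of Theorem 2. At each stage, each statement below holds with a constant $C$ depending only on $H$ and the hyperparameters, and with some $\delta\in(0,1)$ that may also depend on $\epsilon$.*

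*(A) For a driven arm with $L(a)\le m^\beta$, the probability that $\mathcal A(\delta,m)$ holds and $|Q_m-Q^*(b,a)|>C\epsilon$ is negligible in $m$.*

*(N) For a driven node with arm counts $m_a$ after $N$ visits, the probability that $\mathcal A(\delta,N)$ holds and*
$$V^*(b)-C\epsilon\ \le\ \bar V_N\ \le\ \sum_a\frac{m_a}{N}Q^*(b,a)+C\epsilon+H\Gamma_N\tag{5}$$
*fails is negligible in $N$.*

*The probability bounds depend only on $\epsilon$, $H$, $\kappa$, the hyperparameters, $p_\epsilon$, and the distributions of $L$ under $\nu$.*

We use backward induction. At the last stage, (A) follows from Azuma's inequality with $\delta=\epsilon$. Below, constants in $O(\epsilon)$ do not depend on $\epsilon$, and visit counts are taken sufficiently large.

### B.2 From Arms to Nodes

Suppose (A) holds at stage $j$ with $\delta_A$, and set $\delta=\epsilon\delta_A$.

**Upper bound.** Discard three kinds of arms.

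- Arms with $m_a<N^{(1-\alpha_a)/2}$ receive $o(N)$ visits in total.
- Arms with $L(a)>m_a^\beta$ receive at most $N\Gamma_N$ visits in total.
- Arms with more than $\delta_Am_a$ visits among the node's first $\delta N$ receive at most $\epsilon N$ visits in total.

On $\mathcal A(\delta,N)$, every remaining arm satisfies $\mathcal A(\delta_A,m_a)$. Apply (A), with a union bound over arms and over counts between $N^{(1-\alpha_a)/2}$ and $N$. Returns are at most $H$, so the upper bound in (5) follows.

**Lower bound.** A good arm may receive too few visits for (A) to give a probability negligible in $N$. We use a sequence of fresh arms instead.

Choose $\ell$ with $\nu\{L>\ell\}\le p_\epsilon/2$. Call an action *promising* if $L(a)\le\ell$ and $Q^*(b,a)\ge V^*(b)-\epsilon$. A sampled action is promising with probability at least $p_\epsilon/2$. Choose $m_0\ge\ell^{1/\beta}$ so that the bounds in (A) sum to at most $1/2$ over $m\ge m_0$.

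A *trial* follows a newly created arm. It fails immediately if the action is not promising. Otherwise it fails at the first count $m\ge m_0$ at which the event in (A) occurs. Start the first trial with the first arm created after visit $\delta N$. After each failure, start a trial with the next arm created.

Failures occur at stopping times. Given the history before it starts, each trial fails with probability at most $1-p_\epsilon/4$. Outside a negligible event, there are thus at most $N^{\alpha_a/2}$ trials. The number of visits with no trial in progress is then at most
$$\delta N+O\bigl(N^{\alpha_a/2}N^{1-\alpha_a}\bigr)\le\epsilon N+o(N).$$

On $\mathcal A(\delta,N)$, a trial arm satisfies $\mathcal A(\delta_A,m)$ at every count $m$ that it reaches by visit $N$. While its trial is in progress, either $m\ge m_0$ and $Q_m\ge V^*(b)-O(\epsilon)$, or $m<m_0$ and its bonus exceeds $H$. In both cases its index is at least $V^*(b)-O(\epsilon)$. Lemma 1 gives the lower bound in (5).

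### B.3 From Nodes to Arms

Suppose (N) holds at stage $j+1$ with $\delta'$. Choose $\delta\le\delta'/14$ with $\delta^{\alpha_o}\le\epsilon$. Consider $m$ visits to a stage-$j$ arm with $L(a)\le m^\beta$. We discard the negligible events on which Lemma 2 or a concentration inequality below fails, and draw conclusions on $\mathcal A(\delta,m)$.

**Step 1: The rewards and observations are representative.** Azuma's inequality and accuracy show that the mean immediate reward is $b(R_a)+O(\epsilon)$.

Child $i$ is created at a deterministic visit $t_i$, and its label $o_i$ is generated from a state with distribution $\mu_{t_i}$. The children with $t_i\le\delta m$ have total weight $\sum\bar N_i=O(\delta^{\alpha_o}m)=O(\epsilon m)$.

Apply Azuma's inequality with the deterministic weights $\bar N_i$, for which $\sum_i\bar N_i^2=O(m^{1+\rho})$. Accuracy for $U$ and $I$, together with (4) and Lemma 2, gives
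$$\sum_i\frac{N_i}{m}V^*(b_{o_i})=H\,b(U)+O(\epsilon),\qquad\sum_i\frac{N_i}{m}\mathbf 1\{w(o_i)<\epsilon/L(a)\}=O(\epsilon).\tag{6}$$

Call child $i$ *regular* if
$$t_i>\delta m,\qquad w(o_i)\ge\epsilon m^{-\beta},\qquad N_i\ge\epsilon m^\rho.$$
The other children receive $O(\epsilon m)$ visits in total.

**Step 2: Particle sums concentrate for every test.** Fix a child with label $o$. Let $s'_1,s'_2,\dots$ be the particles stored after its founder, at visits $\tau_1,\tau_2,\dots$ of the arm. We claim that, outside a negligible event,
$$\Bigl|\sum_{l\le t}(g_of)(s'_l)-\sum_{l\le t}\mu_{\tau_l}(P_of)\Bigr|\le\delta\sum_{l\le t}\mu_{\tau_l}(P_of)+\log^3m\tag{7}$$
for every $t$ up to the child's visit count and every test $f$ that it has at the end.

First let $f$ be fixed when the child is created. The variable $X_l=(g_of)(s'_l)\in[0,1]$ has conditional mean $q_l=\mu_{\tau_l}(P_of)$, so
$$\mathbb E[e^{\pm\delta X_l}\mid\text{past}]\le e^{(\pm\delta+\delta^2)q_l}.$$
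The resulting exponential supermartingales show that (7) fails for a given $t$ with probability at most $2e^{-\delta\log^3m}$.

The actual tests depend on later observations, which are generated from the particles themselves. We handle this by confining the tests to a small family drawn in advance. The idea combines channel simulation by rejection sampling (Harsha et al. 2010) with description-length bounds for adaptive data analysis (Dwork et al. 2015).

Draw all action lists in the child's subtree in advance. For each node position directly below an action $a'$ in that subtree, also draw an independent list of proposals with density $\bar Z_{a'}/L(a')$. When that node is created from a state $s'$, scan its list and accept proposal $o'$ with probability $Z(o'\mid a',s')/\bar Z_{a'}(o')$. The first accepted proposal has the correct distribution. Its place in the list is geometric with mean $L(a')$.

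There are polynomially many positions. By Markov's inequality and the moment condition, all their actions have $L\le e^{\log^2m}$ outside a negligible event. Outside a further negligible event, every label is among the first $e^{2\log^2m}$ proposals of its list.

A test is specified by a path of at most $H$ actions and labels, and by one of four terminal functions. All the child's tests therefore belong to a family of size $e^{O(\log^2m)}$ determined by $o$ and the lists. Revealing the lists does not change the conditional means $q_l$, because inputs and transitions use fresh randomness. A union bound over this family, over $t$, and over children proves (7).

**Step 3: Regular children have accurate inputs.** Take a regular child $i$ with label $o$, and let $\delta'N_i<t\le N_i$. Let $\Sigma_t(f)$ be the sum of $g_of$ over its founder and its next $t$ particles. The distribution of its $t$th input is $f\mapsto\Sigma_t(f)/\Sigma_t(1)$.

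Every $\tau_l$ exceeds $\delta m$. If $f$ is a test of the child, then $P_of$ is a test of the arm. Hence accuracy and (7) give
$$\Bigl|\frac{\Sigma_t(f)}{t\,w(o)}-b_o(f)\Bigr|\le3\delta\,b_o(f)+\omega,\qquad\omega=\frac{2m^{-\theta_j}}{w(o)}+\frac{1+\log^3m}{t\,w(o)}.$$

We have $t\ge\delta'\epsilon m^\rho$ and $\theta_j<\rho$. By (3) and $N_i=O(m^\rho)$,
$$\omega\le\frac3\epsilon\,m^{\beta-\theta_j}=\frac3\epsilon\,m^{-\rho\theta_{j+1}-\eta}=o\bigl(N_i^{-\theta_{j+1}}\bigr).$$

Taking $f=1$ shows that $\Sigma_t(1)/(t\,w(o))$ is within $4\delta$ of $1$. Dividing yields
$$\Bigl|\frac{\Sigma_t(f)}{\Sigma_t(1)}-b_o(f)\Bigr|\le14\delta\,b_o(f)+2\omega\le\delta'\,b_o(f)+N_i^{-\theta_{j+1}}.$$
Thus the child satisfies $\mathcal A(\delta',N_i)$.

**Step 4: The returns are accurate.** Apply (N), with a union bound over children and over counts between $\epsilon m^\rho$ and $m$. Every regular child has mean return within $O(\epsilon)+H\Gamma^{(i)}_{N_i}$ of $V^*(b_{o_i})$.

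Given the routing, the variables $\Gamma^{(i)}_{N_i}\in[0,1]$ depend on separate action lists and are independent. Their means are uniformly $o(1)$ when $N_i\ge\epsilon m^\rho$. By Hoeffding's inequality, outside a negligible event,
$$\sum_{i:\,N_i\ge\epsilon m^\rho}N_i\,\Gamma^{(i)}_{N_i}\le\epsilon m.$$

Rollouts contribute at most $HK_o(m)=o(m)$ to the total return. Combining these estimates with Step 1 and (4) gives $Q_m=Q^*(b,a)+O(\epsilon)$. This completes the induction and proves Proposition 1. ∎

*Proof of Theorem 2.* At the root, $\mu_t=b_0$, so accuracy always holds. By Borel–Cantelli, (5) holds almost surely for all large $N$. Also, $\Gamma_N\to0$ almost surely and $Q^*\le V^*$. Letting $\epsilon$ tend to zero along a sequence proves both assertions. ∎

## Appendix C: Proof of Theorem 3

### C.1 The Problem

Since $\alpha_a>\alpha^*$, we can choose $\lambda<\alpha_a/\kappa$ with $\lambda S_H>\rho$. Choose an integer $r$ with $r(\lambda S_H-\rho)\ge3$. Put $\zeta_j=4^j\zeta$, where $\zeta>0$ is small enough that
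$$\alpha_a(\rho^j-\zeta_j)>\kappa\lambda\rho^j\qquad(0\le j\le H-1).\tag{8}$$
In particular, $\zeta_j<\rho^j$.

For increasing integers $n_1,n_2,\dots$ to be chosen, and for $0\le j\le H-2$, set
$$\pi_{ij}=n_i^{-\alpha_a(\rho^j-\zeta_j)},\qquad M_{ij}=\bigl\lceil n_i^{\lambda\rho^j}\bigr\rceil,\qquad\Delta_i=\frac{2^{-i}}{4H}.$$
Put $n_0=1$. By (8), any sufficiently large $n_i$ satisfies
$$\pi_{ij}M_{ij}^\kappa\le2^{-i}n_{i-1}^{-2}\qquad\text{for all }j.\tag{9}$$
We require (9) for every $i$.

**Actions.** At stages $j\le H-2$, actions are sampled uniformly from $[0,1]$. Disjoint intervals of lengths $\pi_{ij}$ contain the actions of *levels* $i=1,2,\dots$. All other actions have level $0$. The last action is sampled uniformly from $[0,1]^r$.

**States.** The state contains independent uniform coordinates $x_0,\dots,x_{H-2},y\in[0,1]$, which never change. It also contains a *mode*. The first action sets the mode to its own level. At stages $1,\dots,H-2$, an action preserves the mode if its level equals the mode, and otherwise resets the mode to $0$.

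**Observations.** Suppose a stage-$j$ action and the resulting mode both have level $i\ge1$. Partition $[0,1]$ into $M_{ij}$ equal cells. The observation is uniform on the cell containing $x_j$. In all other cases it is uniform on $[0,1]$.

**Rewards.** A first action of level $i$ pays $1-2^{-i}$. At stages $1,\dots,H-2$, preserving a mode $i\ge1$ pays $\Delta_i$. In mode $i\ge1$, the last action pays $1$ if one of its coordinates is within $\Delta_i/(2r)$ of $y$. All other rewards are zero.

The coordinate $y$ is never observed, so the expected final reward in mode $i$ is at most $\Delta_i$. A first action of level $i\ge1$ therefore satisfies
$$1-2^{-i}\le Q^*(b_0,a)\le1-\tfrac34\,2^{-i}.\tag{10}$$
Hence $V^*(b_0)=1$. The QMDP value is $2$, and no return exceeds $2$.

A stage-$j$ action of level $i\ge1$ has $L\le M_{ij}$, and one of level $0$ has $L=1$. The moment condition follows from (9).

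For regularity, any root action of a level $i$ with $2^{-i}\le\epsilon$ is $\epsilon$-optimal. At later stages the mode is known. In mode $0$, or in a mode $i$ with $2^{-i}\le\epsilon$, every action is $\epsilon$-optimal. In each of the finitely many other modes, preserving the mode is optimal before the last stage. At the last stage, any action whose $r$ target intervals are disjoint and lie in $[0,1]$ is optimal. These sets of actions have positive probability, so the problem lies in $\mathcal P(H,\kappa)$.

### C.2 The Search at Budget $n_i$

Fix $i$ and $n_1,\dots,n_{i-1}$, and let $n=n_i\to\infty$. All estimates below are uniform over rollout policies and over later choices satisfying (9). With probability $1-o(1)$, the following events hold during the first $n$ simulations.

**(E1)** *Every stage-$j$ node has $O(n^{\rho^j})$ visits.*

Apply Lemma 2 stage by stage to the routing at every position, with $m$ equal to the previous stage's bound.

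**(E2)** *Every node at a stage $j\le H-2$ has at most $n^{\zeta_j}$ arms of level $i$. It has at least one once it has received $n^{\rho^j-3\zeta_j/4}$ visits. The root has no arm of level above $i$.*

The two relevant prefixes of the node's action list contain on average $O(n^{\alpha_a\zeta_j})$ and $\Omega(n^{\alpha_a\zeta_j/4})$ actions of level $i$. Apply Chernoff bounds and a union bound over positions. The last assertion follows from (9).

**(E3)** *Every root arm of level below $i$ has $Q_m\le1-\frac54\,2^{-i}$ whenever $n^{(1-\alpha_a)/2}\le m\le n$.*

Level $0$ arms return zero. An arm of level $1\le k<i$ sees only modes $0$ and $k$. Restrict the problem to those modes and to first actions of level $k$. Its resolution is then bounded by $M_{k0}$, so Proposition 1 applies with a sufficiently large moment order. The resulting bounds do not depend on $n_i,n_{i+1},\dots$. By (10), the arm has $Q^*\le1-\frac32\,2^{-i}$. Its inputs have distribution $b_0$, so part (A) and a union bound give (E3).

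**(E4)** *No stage-1 node has more than $r$ particles whose $x$ lies in the same box of the product grid with $M_{i0},\dots,M_{i,H-2}$ cells per coordinate.*

By (E1), it suffices to consider the first $O(n^\rho)$ particles at each position. These are independent and uniform, and there are at least $n^{\lambda S_H}$ boxes. The failure probability at one position is $O(n^{\rho(r+1)-r\lambda S_H})=O(n^{\rho-3})$. There are at most $n^2$ positions.

**(E5)** *At every last-stage position, every point of $[0,1]^r$ is within $\Delta_i/(2r)$, in the maximum norm, of one of the first $\lceil\log^2n\rceil$ actions.*

These actions miss a given cube of a fixed grid with negligible probability. Take a union bound over cubes and positions.

The rest of the argument is deterministic. Call a stage-$j$ node *busy* if it has at least $n^{\rho^j-2\zeta_j/3}$ visits. The root is busy.

**Almost all simulations follow level $i$.** Consider the root, or a busy node in mode $i$ at a stage $j\le H-2$. Let $N$ be its visit count. By (E2), it acquires an arm of level $i$ within $o(N)$ visits.

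At the root, this arm always has index at least $1-2^{-i}$. By (E3), a lower-level arm is thereafter selected only while its count is below $n^{(1-\alpha_a)/2}$, since beyond that count its bonus is $o(1)$.

At a later stage, the level-$i$ arm always has index at least $\Delta_i$. Arms of other levels return zero. They are thereafter selected only while their counts are at most $c^2\log n/\Delta_i^2$.

In both cases, arms of other levels receive $o(N)$ visits in total.

By (E1) and (E2), the node's level-$i$ arms have $O(n^{\zeta_j+\alpha_o\rho^j})$ children altogether. The visits that create these children, or continue to one that is not busy, number at most
$$O\bigl(n^{\zeta_j+\alpha_o\rho^j}\cdot n^{\rho^{j+1}-8\zeta_j/3}\bigr)=O\bigl(n^{\rho^j-5\zeta_j/3}\bigr)=o(N).$$
By induction over stages, all but $o(n)$ simulations reach a busy last-stage node in mode $i$.

**These simulations almost always receive the final reward.** Every input to such a node is a copy of a particle of its stage-1 ancestor. That copy had positive weight at each node along the path, so its $x$ lies in the box specified by the observation labels. By (E4), the inputs contain at most $r$ different values of $y$.

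By (E5), within $O\bigl((\log n)^{2/\alpha_a}\bigr)$ visits the node has an arm that pays $1$ on all these values. Lemma 1 shows that the node's mean return is $1-o(1)$.

Consequently, with probability $1-o(1)$,
$$\bar V_n\ge2-2^{-i}-o(1).$$
Choose the $n_i$ successively, each large enough that (9) holds and
$$\Pr\bigl(\bar V_{n_i}<2-2^{1-i}\bigr)\le2^{-i}.$$
Borel–Cantelli now gives $\bar V_{n_i}\to2$ almost surely. ∎
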